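# SHARP CURVATURE BOUNDS FOR THE LIMITS OF AN OUTER APPROXIMATIONS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much negative curvature can remain at the limit of an outer approximations algorithm whose subproblems are solved exactly, to local minimizers. Suppose that the iterates converge to a nondegenerate stationary point at which one functional constraint is active, at one interior point of an interval. A local minimizer would satisfy $H+S\succeq0$ on the tangent space, where $H$ is the Hessian of the Lagrangian and $S$ is the shift term. We show that the limit satisfies $H+4S\succeq0$, and that every such saddle point with $H+4S\succ0$ is the limit of some run. One extra random index per iteration lowers the constant 4 to 2 with probability one, and no rule for adding indices guarantees less. For warm-started local descent on an exact penalty function, we find the sharp constant as a function of the penalty parameter. A weaker bound, with the same sharp constant 4, holds for several active interval constraints.

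## 1. Introduction

Design specifications which must hold over a range of frequencies, times or tolerances lead to problems of the form

$$P:\ \min\{f(z)\mid \phi^\ell(z,\omega)\le0,\ \omega\in\Omega^\ell,\ \ell=1,\dots,q\}\tag{1}$$

with $z\in\mathbb R^n$ and compact sets $\Omega^\ell\subset\mathbb R^{\nu_\ell}$. An outer approximations algorithm [Refs. 2, 3] imposes the constraints at finitely many indices $\omega$, solves the resulting subproblem, adds the most violated indices, and repeats.

Mayne, Polak and Trahan [Ref. 1] dispensed with global solutions of the subproblems. Their Corollary 2.1 shows that first order stationarity passes from the subproblems to any feasible limit; see also [Refs. 4, 5]. A nonlinear programming code, however, usually returns a local minimizer, which is more than a stationary point. Local minimality can be lost in the limit. It is retained if the neighborhoods on which the iterates are minimal do not shrink [Ref. 6]. Seidel and Küfer [Ref. 7] study the convergence of local solutions for a modified method, and Wang, Díaz and Jiang [Ref. 8] find sharp local minimizers of sampled problems which accumulate at saddle points. We know of no result which measures how much can be lost. That is our question: what does Corollary 2.1 of [Ref. 1] become at second order?

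To describe the answer, take a single constraint $\phi$ on an interval. Let $z_*$ be a nondegenerate stationary point, with multiplier $\lambda$, at which $\phi$ is active at one interior index $\omega_*$. Put

$$H=\nabla^2f+\lambda\nabla^2_{zz}\phi,\qquad S=\lambda\,\nabla_z\phi_\omega\,\nabla_z\phi_\omega^{T}/|\phi_{\omega\omega}|,$$

evaluated at $(z_*,\omega_*)$. The shift term $S$ is the curvature which comes from the motion of the maximizing index [Ref. 9]. Let $a$ be the least $\kappa\ge0$ for which $H+\kappa S\succeq0$ on the tangent space, with $a=\infty$ if there is none. Then $z_*$ is a local minimizer if $a<1$ and a saddle point if $a>1$. For exact subproblem solutions and convergent runs we prove the following.

(i) A point with $a>4$ is never the limit, whichever local minimizers are returned and whichever inactive constraints are dropped. Every point with $1<a<4$ is the limit of some run.

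(ii) If one random index is added at each iteration, then with probability one the limit has $a\le2$. No rule for adding indices can exclude $1<a<2$, because every finite set which brackets $\omega_*$ closely produces a strict local minimizer near $z_*$.

(iii) Suppose the subproblems are solved by local descent, from the previous iterate, on a penalty function with parameter $(1+\sigma)\lambda$, $\sigma>0$. Then the threshold 4 is replaced by

$$\kappa(\sigma)=\min\Big\{4,\ 1+\tfrac12\big(9\sigma+\sqrt{81\sigma^2+36\sigma}\,\big)\Big\}.\tag{2}$$

This tends to 1 as $\sigma\to0$ and equals 4 as soon as $\sigma\ge1/4$.

The number 4 comes from two competing rates. Near a saddle point, a local minimizer needs two active indices, and the new index falls midway between them. (This bisection appears in Example 2.1 of [Ref. 5].) The spacing of the indices can therefore at best be halved at each iteration. For $a>3$, on the other hand, stationarity makes the distance to $\omega_*$ contract by a factor of about $1/(a-2)$ or better. The two rates are compatible only if $a\le4$.

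Section 2 proves the bound, in a form which also covers several constraints and, under a further hypothesis, one multidimensional index set. Section 3 completes (i) and proves (ii). Appendix A proves (iii), and Appendix B contains examples.

## 2. The Algorithm

We regard a conventional constraint as the case $\nu_\ell=0$. Given finite sets $W^\ell\subset\Omega^\ell$, let $P_W$ be problem (1) with $W^\ell$ in place of $\Omega^\ell$. Conventional constraints are always included in $P_W$. An index $w\in W^\ell$ is *active* at $z$ if $\phi^\ell(z,w)=0$.

**Assumption 2.1:** The functions $f$ and $\phi^\ell$ are three times continuously differentiable. □

**Assumption 2.2:** The point $z_*$ is feasible. Let $I$ be the set of $\ell$ for which $\max\phi^\ell(z_*,\cdot)=0$.

(a) For $\ell\in I$, the maximum is attained at a single point $\omega_*^\ell$. If $\nu_\ell\ge1$, this point is interior to $\Omega^\ell$ and $\nabla^2_{\omega\omega}\phi^\ell(z_*,\omega_*^\ell)\prec0$. We then call $\ell$ a *contact*. There are $r\ge1$ contacts.

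(b) The gradients $\nabla_z\phi^\ell(z_*,\omega^\ell_*)$, $\ell\in I$, are linearly independent, and $\nabla f+\sum_I\lambda_\ell\nabla_z\phi^\ell=0$ with all $\lambda_\ell>0$.

(c) Let $T$ be the subspace orthogonal to these gradients, and let

$$H=\nabla^2f+\sum_{\ell\in I}\lambda_\ell\nabla^2_{zz}\phi^\ell,\qquad S=\sum_{\text{contacts}}\lambda_\ell\nabla^2_{z\omega}\phi^\ell\,(-\nabla^2_{\omega\omega}\phi^\ell)^{-1}\nabla^2_{\omega z}\phi^\ell.\tag{3}$$

The quadratic form $Q=H+S$ is nonsingular on $T$. □

These are the usual nondegeneracy conditions. Under them, $z_*$ is a local minimizer of $P$ if and only if $Q\succ0$ on $T$ [Ref. 9]. A constraint with several active peaks can be brought under (a) by splitting its index set before the algorithm is run.

We study the algorithm of [Ref. 1] with exact local minimization in Step 1 and exact maximization in Step 2.

**Master Algorithm**

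*Step 0:* Choose finite sets $W_0^\ell\subset\Omega^\ell$ and set $i=0$.

*Step 1:* Compute a local minimizer $z_i$ of $P_{W_i}$.

*Step 2:* For each $\ell$, compute a maximizer $\omega_i^\ell$ of $\phi^\ell(z_i,\cdot)$ over $\Omega^\ell$.

*Step 3:* Form $W_{i+1}^\ell$ from $W_i^\ell$ by adding $\omega_i^\ell$ if $\phi^\ell(z_i,\omega_i^\ell)>0$, and by dropping any number of indices $w$ with $\phi^\ell(z_i,w)<0$. Increase $i$ by one and return to Step 1. □

Step 3 allows either outcome of the dropping test (18) of [Ref. 1]. A *run* is any sequence which these steps can produce.

We normalize the problem without changing the algorithm, $T$, $H$ or $S$. Translate so that $z_*=0$ and $\omega_*^\ell=0$. Multiply $\phi^\ell$ by $\lambda_\ell$, so that all multipliers equal 1. Change the index coordinates linearly, so that $-\nabla^2_{\omega\omega}\phi^\ell(0,0)$ is the identity.

For $z$ near 0, each contact has a unique maximizer $\omega^\ell(z)$. It is of class $C^2$ and equals $B_\ell z+O(\|z\|^2)$, where $B_\ell=\nabla^2_{\omega z}\phi^\ell(0,0)$. Stack these maximizers into a vector $x(z)$, and the $B_\ell$ into a matrix $B$, so that $S=B^TB$. Put

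$$\psi^\ell(z)=\max\phi^\ell(z,\cdot),\qquad L=f+\sum_{\ell\in I}\psi^\ell .$$

Then $\nabla L(0)=0$ and $\nabla^2L(0)=Q$. As $(z,w)\to0$, Taylor's theorem gives

$$\phi^\ell(z,w)=\psi^\ell(z)-\big(\tfrac12+o(1)\big)\|w-\omega^\ell(z)\|^2,\tag{4}$$

$$\nabla_z\phi^\ell(z,w)=\nabla\psi^\ell(z)+B_\ell^T(w-\omega^\ell(z))+o(\|w-\omega^\ell(z)\|).\tag{5}$$

By (c), we may define linear maps $G$ and $\Gamma$ by

$$Ge\in T,\qquad\langle h,QGe\rangle=\langle Bh,e\rangle\ \text{ for all }h\in T,\qquad\Gamma=BG.\tag{6}$$

**Proposition 2.1:** Let $z$ be a local minimizer of some $P_W$. Put $x=x(z)$, $d^\ell=\operatorname{dist}(\omega^\ell(z),W^\ell)$ for each contact, and $d^2=\sum(d^\ell)^2$. The following hold as $z\to0$, uniformly in $W$.

(i) Every $\ell\in I$ has an active index. The active indices $w$ of a contact tend to 0 and satisfy $\|w-\omega^\ell(z)\|=(1+o(1))d^\ell$. Also $\psi^\ell(z)=(\frac12+o(1))(d^\ell)^2$.

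(ii) There is a vector $\bar w$, whose blocks are convex combinations of active indices, such that $e=x-\bar w$ satisfies

$$\|e\|\le(1+o(1))d,\qquad z=Ge+o(d),\qquad x=\Gamma e+o(d).\tag{7}$$

(iii) If $h$ is orthogonal to the gradients of all active constraints of $P_W$, then $\langle h,Hh\rangle\ge-o(1)\|h\|^2$.

**Proof:** (i) By (a) and compactness, active indices tend to 0, and constraints outside $I$ have none. By (b), there is a vector whose product with each gradient in (b) is $-1$. It verifies the Mangasarian–Fromovitz condition at $z$, so multipliers exist and are uniformly bounded. Let $\tilde\lambda_\ell$ be the sum of the multipliers of constraint $\ell$. Linear independence gives $\tilde\lambda_\ell\to1$, for every choice of multipliers. In particular, each $\ell\in I$ has an active index.

Now apply (4) to an active index, where $\phi^\ell=0$, and to an index nearest to $\omega^\ell(z)$, where $\phi^\ell\le0$. This gives the remaining claims.

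(ii) Let $\bar w^\ell$ be the mean of the active indices of contact $\ell$, weighted by their multipliers. The bound on $e$ follows from (i). By (5), the Kuhn–Tucker conditions give

$$\nabla f(z)+\sum_I\tilde\lambda_\ell\nabla\psi^\ell(z)=B^Te+o(d),\qquad\psi^\ell(z)=O(d^2),\quad\ell\in I.$$

The left sides define a $C^1$ map of $(z,\tilde\lambda)$. It vanishes at $(0,\mathbf 1)$, where its Jacobian is nonsingular by (b) and (c). The inverse function theorem and (6) give $z=Ge+o(d)$, and hence $x=\Gamma e+o(d)$.

(iii) Such an $h$ is a critical direction. Under the Mangasarian–Fromovitz condition, each critical direction at a local minimizer admits multipliers for which the Hessian of the Lagrangian is nonnegative on that direction [Ref. 10, Ch. 5]. All these Hessians tend to $H$. □

**Lemma 2.1:** Let $\kappa>1$, and suppose that $z_*$ is a limit of local minimizers of problems $P_W$. Suppose also that one of the following holds.

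(a) Every contact has $\nu_\ell=1$, and $H+\kappa S$ has at least $r$ negative eigenvalues on $T$.

(b) $r=1$, $H\succeq0$ on $T\cap\ker B$, $S$ has rank $k\ge1$ on $T$, and $H+\kappa S$ has at least $k$ negative eigenvalues on $T$.

Then $\|\Gamma\|<1/(\kappa-1)$. Moreover, at every local minimizer of any $P_W$ sufficiently near $z_*$, each contact has at least two active indices.

**Proof:** Choose $\kappa'>\kappa$ and a subspace $N\subset T$, of dimension $r$ in case (a) and $k$ in case (b), on which $H+\kappa'S\prec0$. Then $H\prec0$ on $N$.

Take any sequence of local minimizers which tends to 0. Pass to a subsequence along which two things happen: the set of contacts with several active indices is fixed, and the subspaces described in Proposition 2.1(iii) converge to a subspace $K$. Then $K\subset T$ and $H\succeq0$ on $K$, so that $K\cap N=\{0\}$.

In case (a), $\phi^\ell(z,\cdot)$ is strictly concave near 0, so each contact has at most two active indices. If $j$ contacts have two, then $\dim K\ge\dim T-j$. Since $K\cap N=\{0\}$, we obtain $j=r$ and $T=N\oplus K$. The divided difference of the two active gradients of contact $\ell$ tends to $B_\ell^T$. Hence $K\subset\ker B$.

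In case (b), a single active index would give $K=T$, which is impossible. In this case we redefine $K=T\cap\ker B$, and again $T=N\oplus K$.

The sequence was arbitrary, so the statement about active indices follows. To bound $\Gamma$, write $Ge=h+g$ with $h\in N$ and $g\in K$. Then $Bh=\Gamma e$, and $\langle g,Q(h+g)\rangle=0$ by (6). Since $\langle g,Qg\rangle=\langle g,Hg\rangle\ge0$,

$$\langle\Gamma e,e\rangle=\langle Ge,QGe\rangle=\langle h,Qh\rangle-\langle g,Qg\rangle\le(1-\kappa')\|\Gamma e\|^2 .$$

The Cauchy–Schwarz inequality now gives $(\kappa'-1)\|\Gamma e\|\le\|e\|$. □

So far the sets $W$ have been arbitrary. The next lemma uses the way in which the algorithm builds them. Its spacing estimate resembles the insertion radius argument of Delaunay refinement [Ref. 11]. We write $x_i$ and $d_i$ for the quantities of Proposition 2.1 at $(z_i,W_i)$.

**Lemma 2.2:** Suppose that a run converges to $z_*$, and that some fixed contact $\ell$ has at least two active indices for all large $i$. Then $\limsup\|x_i\|/d_i\ge1/3$.

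**Proof:** Let $i$ be large. Note that $d_i\ge d_i^\ell>0$ by Proposition 2.1(i). Each block of $x_i$ belongs to $W_{i+1}$, because it is either violated and added, or already active and kept. Hence

$$d_{i+1}\le\|x_{i+1}-x_i\|.\tag{8}$$

Suppose that $\|x_i\|\le\gamma d_i$ for all large $i$, with $0<\gamma<1/3$. Then (8) gives $\|x_{i+1}\|\le\theta\|x_i\|$, where $\theta=\gamma/(1-\gamma)<1/2$. A second use of (8) gives $d_i=O(\theta^i)$.

Let $\Delta_i>0$ be the least distance between two points of $W_i^\ell$. The two active indices show that $\Delta_i\le(2+o(1))d_i^\ell$. The only new index lies at distance $d_i^\ell$ from $W_i^\ell$, and dropping indices cannot decrease the spacing. Therefore

$$\Delta_{i+1}\ge\min\{\Delta_i,d_i^\ell\}\ge\Delta_i/(2+o(1)).$$

It follows that, for each $\varepsilon>0$, $d_i$ is bounded below by a positive multiple of $(2+\varepsilon)^{-i}$. This contradicts $d_i=O(\theta^i)$. □

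Together, the two lemmas yield the curvature bound.

**Theorem 2.1:** Let Assumptions 2.1 and 2.2 hold, and let a run of the Master Algorithm converge to $z_*$.

(i) If every contact has $\nu_\ell=1$, then $H+4S$ has at most $r-1$ negative eigenvalues on $T$. In particular, $H+4S\succeq0$ on $T$ when $r=1$.

(ii) Let $r=1$, with an index set of any dimension. If $H\succeq0$ on $T\cap\ker S$ and $S$ has rank $k\ge1$ on $T$, then $H+4S$ has at most $k-1$ negative eigenvalues on $T$.

**Proof:** Otherwise Lemma 2.1 applies with $\kappa=4$. Every contact then has two or more active indices for large $i$, and (7) gives $\limsup\|x_i\|/d_i\le\|\Gamma\|<1/3$. This contradicts Lemma 2.2. □

## 3. One Contact on an Interval

**Assumption 3.1:** There is one contact, and its index set is an interval. Any number of conventional constraints may be active. □

Assumptions 2.1, 2.2 and 3.1 are in force in this section and in Appendix A. We write $\phi$ and $\psi$ for the functions of the contact, and define

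$$a=\inf\{\kappa\ge0\mid H+\kappa S\succeq0\text{ on }T\}\in[0,\infty].\tag{9}$$

Since $Q$ is nonsingular on $T$, we have $a\ne1$. The point $z_*$ is a local minimizer exactly when $a<1$.

**Proposition 3.1:** Let $1<a<\infty$. Then the form $H+aS$ on $T$ has a null vector $h_*$ with $Bh_*=1$. Furthermore, $H\succ0$ on $K=T\cap\ker B$, $H+\kappa S\succ0$ on $T$ for $\kappa>a$, and $\Gamma=1/(1-a)$.

**Proof:** By (9), $H+aS$ is positive semidefinite and singular on $T$. A null vector with $Bh=0$ would also be a null vector of $Q$, so it must be zero. This proves all but the last claim. For $h\in T$ we have $\langle h,Qh_*\rangle=(1-a)Bh$. Hence $Ge=eh_*/(1-a)$ by (6). □

For $u\le0\le v$ with $u<v$, we put $c=(u+v)/2$ and $R=(v-u)/2$.

**Proposition 3.2:** Let $1<a<\infty$ and $\eta<1$. For small $R$ there is a point $z(u,v)=O(R)$, continuous in $(u,v)$, such that

$$x(z(u,v))=c+O(R^2).\tag{10}$$

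If $(a-1)|c|\le\eta R$, this point is a strict local minimizer of every $P_W$ in which $u$ and $v$ are adjacent indices of the contact. Both $u$ and $v$ are active there.

**Proof:** Define

$$M=\tfrac12\big(\phi(z,u)+\phi(z,v)\big),\qquad D=\int_0^1\phi_\omega(z,u+t(v-u))\,dt=\frac{\phi(z,v)-\phi(z,u)}{2R}.$$

Consider the Lagrange system for minimizing $f$ subject to $M=D=0$, with the conventional constraints in $I$ held at zero. Let $\lambda$ and $\mu$ be the multipliers of $M$ and $D$. At $u=v=0$ the system is solved by $z=0$, $\mu=0$, with all other multipliers equal to 1. At this solution the constraint gradients are independent, because $\nabla_zD=B^T$ and $B\ne0$ on $T$. Their common null space is $K$, on which $H\succ0$. The implicit function theorem therefore gives a $C^1$ solution for $(u,v)$ near 0.

We expand the system to first order. The equation $D=0$ gives $Bz=c+O(R^2)$, which proves (10). The other constraints show that $z$ lies within $O(R^2)$ of $T$. Multiplying the stationarity equation by $h_*$ gives

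$$\langle h_*,Hz\rangle+c+\mu=O(R^2).$$

Since $\langle h_*,Hz\rangle=-ac+O(R^2)$, we obtain $\mu=(a-1)c+O(R^2)$.

The multipliers of $\phi(\cdot,u)$ and $\phi(\cdot,v)$ are $\frac12(\lambda\mp\mu/R)$. They are positive when $(a-1)|c|\le\eta R$ and $R$ is small. The Hessian of the Lagrangian tends to $H$, and the null space of the active gradients tends to $K$. Thus the second order sufficient conditions hold.

Finally, $\phi(z,\cdot)$ is strictly concave on a fixed neighborhood of 0 and negative outside it. Since it vanishes at $u$ and $v$, it is negative outside $[u,v]$. All remaining constraints of $P_W$ are therefore strictly satisfied. □

**Lemma 3.1:** Let $1<a<4$ and $\varepsilon>0$. Arbitrarily near 0 there are indices $w_0,w_1$ such that a run of strict local minimizers, started from $\{w_0,w_1\}$, converges to $z_*$. The run does not depend on which inactive indices are dropped. Its iterates have the form $z(u,v)$, with $|c|/R$ within $\varepsilon$ of $1/3$.

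**Proof:** Let $J=[\frac12-\delta,\frac12+\delta]$ with $\delta>0$ small. Fix a small $w_0>0$, and for $w_1<0$ define

$$w_{k+1}=x(z(w_{k-1},w_k)),\qquad t_k=-w_k/w_{k-1},$$

where the arguments of $z$ are taken in increasing order. As long as $t_1,\dots,t_k\in J$, equation (10) gives

$$t_{k+1}=\tfrac12(1/t_k-1)+O(w_0),$$

uniformly in $k$. The leading term sends the endpoints $\frac12\mp\delta$ to $\frac12\pm2\delta/(1\mp2\delta)$. These values lie strictly outside $J$, on opposite sides. The same is true of $t_{k+1}$ when $w_0$ is small.

Let $J_1=-w_0J$, so that $t_1$, as a function of $w_1$, maps $J_1$ onto $J$. Suppose that $t_k$ maps a compact interval $J_k$ onto $J$. Then $t_{k+1}$ is continuous on $J_k$ and takes values on both sides of $J$. It therefore maps some compact subinterval $J_{k+1}\subset J_k$ onto $J$. Choose $w_1\in\bigcap_kJ_k$.

The $w_k$ now alternate in sign and decrease geometrically in modulus. For the pair $w_{k-1},w_k$ we have $|c|/R=(1-t_k)/(1+t_k)$, which is near $1/3$. Since $(a-1)/3<1$, Proposition 3.2 applies to all these pairs, with one $\eta$, when $\delta$ and $w_0$ are small.

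Take $z_i=z(w_i,w_{i+1})$. Step 3 keeps $w_i$ and $w_{i+1}$, which are active, and adds $w_{i+2}$, which is violated. All earlier indices lie outside the interval between $w_{i+1}$ and $w_{i+2}$, so this pair is adjacent. The construction therefore continues, and $z_i\to0$. □

We next allow Step 3 to add further indices.

**Lemma 3.2:** Let $1<a<2$. There are $\delta,C>0$ with the following property. If $W$ contains indices $u\le0\le v$ of the contact with $0<v-u\le\delta$, then $P_W$ has a strict local minimizer within $C(v-u)$ of $z_*$. From any such $W_0$, some run of strict local minimizers converges to $z_*$, whatever finite sets of extra indices are added in Step 3.

**Proof:** We may take $u$ and $v$ adjacent. Since $|c|\le R$, Proposition 3.2 applies with $\eta=a-1$. Step 3 keeps $u$ and $v$ and adds the index (10). For small $\delta$, the next set therefore contains a pair which brackets 0 and has length at most $\frac23(v-u)$. We repeat the argument with this pair. □

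For $a>2$, one random index is enough to prevent convergence.

*Step 3′:* Carry out Step 3, with one addition before $i$ is increased. For each interval constraint whose new index lies between adjacent indices $u<v$ of $W_i^\ell$, also add an index $\zeta_i$ drawn uniformly from $(u,v)$.

All other choices in the algorithm are assumed to depend measurably on the past, and not on future draws.

**Lemma 3.3:** Let $2<a\le\infty$. With Step 3′, the probability of convergence to $z_*$ is zero.

**Proof:** We may assume that $z_*$ is a limit of local minimizers of problems $P_W$. Lemma 2.1, with $\kappa=2$, gives $|\Gamma|<1$ and two active indices $u<v$ at every local minimizer near $z_*$. By strict concavity these indices are adjacent and enclose $x$. Proposition 2.1 gives $d=(1+o(1))R$, $x=c+o(R)$ and $|x|\le(|\Gamma|+o(1))d$, where $c$ and $R$ are the midpoint and half-length of $[u,v]$.

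Hence there are a neighborhood $U$ of $z_*$ and a number $\gamma\in(0,1)$ such that $|c|\le\gamma R$ at every local minimizer in $U$. Put $C=(1+\gamma)/(1-\gamma)$. Call $W$ *balanced* if it omits 0 and its two neighbors of 0 have moduli within a factor $C$ of each other. We have shown that $P_W$ has a local minimizer in $U$ only if $W$ is balanced.

Suppose $z_i\in U$, and condition on the past. If $x_i=0$, then $W_{i+1}$ is not balanced. Otherwise we may assume by symmetry that $x_i>0$. If $\zeta_i\in(u,0)$, the neighbors of 0 in $W_{i+1}$ are $\zeta_i$ and $x_i$. Balance then fails unless $x_i/C\le|\zeta_i|\le Cx_i$. There are two cases.

- If $Cx_i\le|u|/2$, balance fails whenever $u<\zeta_i<u/2$.
- If $Cx_i>|u|/2$, balance fails whenever $u/(2C^2)<\zeta_i<0$.

Since $|u|\ge(1-\gamma)R$, the conditional probability of failure is at least $p=(1-\gamma)/(4C^2)$ in both cases. The probability that $j+1$ given consecutive iterates lie in $U$ is thus at most $(1-p)^j$, and the lemma follows. □

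We collect the results of this section in one statement.

**Theorem 3.1:** Let Assumptions 2.1, 2.2 and 3.1 hold.

(i) If $a>4$, no run of the Master Algorithm converges to $z_*$.

(ii) If $1<a<4$, some run of strict local minimizers converges to the saddle point $z_*$, under any rule for dropping inactive indices.

(iii) If $a>2$, the algorithm with Step 3′ converges to $z_*$ with probability zero.

(iv) If $1<a<2$ and $W_0$ brackets $\omega_*$ closely enough, some run converges to $z_*$, under any rule for adding extra indices. □

Points which satisfy Assumption 2.2 are isolated from one another, so there are at most countably many. Statement (iii) therefore holds for all the points it covers simultaneously.

## Appendix A

In [Ref. 1] the subroutine of Step 1 starts from the previous iterate. We determine here how much this helps when the subroutine is a descent method for an exact penalty function.

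### AI. Assumptions and Definitions

Choose parameters $\rho_\ell>0$, with $\rho_\ell>\lambda_\ell$ for $\ell\in I$, and let

$$E_W(z)=f(z)+\sum_\ell\rho_\ell\max\Big\{0,\ \max_{w\in W^\ell}\phi^\ell(z,w)\Big\}.\tag{A1}$$

Put $\sigma=\rho_\ell/\lambda_\ell-1$ for the contact. In the normalized problem its parameter is $1+\sigma$.

A run is a *descent run* if, for all large $i$, there is a continuous path from $z_i$ to $z_{i+1}$ on which $E_{W_{i+1}}$ never exceeds its value at $z_i$, and the diameters of these paths tend to zero.

For $a>1$, the inequality $a<\kappa(\sigma)$, with $\kappa(\sigma)$ as in (2), is equivalent to

$$a<4\quad\text{and}\quad(a-1)^2<9\sigma a.\tag{A2}$$

### AII. The Threshold for Descent

**Theorem A1:** Let Assumptions 2.1, 2.2 and 3.1 hold.

(i) If a descent run converges to $z_*$, then $a\le\kappa(\sigma)$.

(ii) If $1<a<\kappa(\sigma)$, some descent run converges to $z_*$. Its paths can be chosen so that $E_{W_{i+1}}$ is nonincreasing along them.

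**Proof:** Take $f(0)=0$ and write $E=E_{W_{i+1}}$. By Theorem 2.1, we need only consider $1<a\le4$. Lemma 2.1, with $1<\kappa<a$, shows that two indices are active for all large $i$. By (6), (7) and Proposition 3.1,

$$L(z_i)=\tfrac12(1-a)x_i^2+o(d_i^2),\qquad\bar w_i=ax_i+o(d_i).\tag{A3}$$

The active conventional constraints vanish at $z_i$, and $x_i\in W_{i+1}$. Hence

$$E(z_i)=L(z_i)+\sigma\psi(z_i)=\tfrac12(1-a)x_i^2+\tfrac12\sigma d_i^2+o(d_i^2).\tag{A4}$$

(i) We first bound $E$ from below. Let $\varepsilon>0$ be small. Then $\rho_\ell\max\{0,t\}\ge t+\varepsilon|t|$ for all real $t$ and all $\ell\in I$. Keeping only the index $x_i$ of the contact and using (4), we obtain, for $z$ near 0 and large $i$,

$$E(z)\ge L(z)+\varepsilon\sum_I|\psi^\ell(z)|-\tfrac12(1+2\varepsilon)(x_i-x(z))^2 .$$

Since $H+(a+\varepsilon)S\succ0$ on $T$, the function

$$L+\tfrac12(a-1+\varepsilon)x^2+C\sum_I(\psi^\ell)^2$$

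has zero gradient and positive definite Hessian at 0 when $C$ is large. Also $C(\psi^\ell)^2\le\varepsilon|\psi^\ell|$ near 0. Consequently, on a fixed neighborhood of 0,

$$E(z)\ge g_\varepsilon(b)\,x_i^2\quad\text{whenever }x(z)=bx_i,\tag{A5}$$

where $g_\varepsilon(b)=\frac12(1-a-\varepsilon)b^2-\frac12(1+2\varepsilon)(1-b)^2$.

Suppose that $a>\kappa(\sigma)$, so that $(a-1)^2>9\sigma a$. We have

$$g_0(1/a)-g_0(1)=(a-1)^2/(2a).$$

We can therefore choose $\gamma\in(0,1/3)$, $b\in(1/a,1)$ and $\varepsilon>0$ such that $\gamma^2\big(g_\varepsilon(b)-g_0(1)\big)>\sigma/2$.

By Lemma 2.2, there are arbitrarily large $i$ with $|x_i|\ge\gamma d_i$. Take one of them and assume, by symmetry, that $x_i>0$. By (A4) and (A5), $E>E(z_i)$ on the surface $x(z)=bx_i$ near 0. The path cannot cross this surface, so $x_{i+1}>bx_i$.

Suppose that $x_{i+1}\le x_i$. The two active indices at $z_{i+1}$ are adjacent and strictly enclose $x_{i+1}$, and $x_i\in W_{i+1}$. Both are therefore at most $x_i$. By (A3) and (8),

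$$ax_{i+1}\le x_i+o(d_{i+1})=(1+o(1))x_i .$$

This is impossible for large $i$, since $ab>1$.

Thus $x_{i+1}>x_i>0$, and (8) gives $d_{i+1}<x_{i+1}$. The same argument now applies at $i+1$, and at every later index. The sequence $x_i$ increases from then on, which contradicts $x_i\to0$.

(ii) By (A2), we can choose the run of Lemma 3.1 so that, for some $\sigma'<\sigma$ and all large $i$,

$$(a-1)^2x_i^2\le\sigma'a\,d_i^2.\tag{A6}$$

The functions $\psi^\ell$, $\ell\in I$, and $x$ have independent gradients at 0. Complete them to a $C^2$ coordinate system, and call the coordinate $\psi$ the *height*. When the height alone is increased, $\phi(z,w)$ grows at rate $1+o(1)$ for $w$ near 0, and $f$ falls at rate $1+o(1)$. Above the boundary of the feasible set of $P_{W_{i+1}}$, therefore, $E$ grows at rate $\sigma+o(1)$.

For $0\le t\le1$, interpolate linearly between $z_i$ and $z_{i+1}$ in all coordinates except the height. Choose the height so that $\max_{w\in W_{i+1}}\phi(\cdot,w)=0$, and call the resulting point $p(t)$. This is a continuous feasible curve, $p(1)=z_{i+1}$, and $p(0)$ lies directly below $z_i$.

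Put $y=x(p(t))$. It lies between $x_i$ and $x_{i+1}$, and $x_{i+1}$ is within $o(d_i)$ of the midpoint of two adjacent indices, one of which is $x_i$. By (4), the height of $p(t)$ is therefore $\frac12(y-x_i)^2+o(d_i^2)$. All heights involved are $O(d_i^2)$, so $p(t)=(1-t)z_i+tz_{i+1}+O(d_i^2)$. As in (A3), it follows that $L(p(t))=\frac12(1-a)y^2+o(d_i^2)$. Hence, uniformly in $t$,

$$E(p(t))=\tfrac12(1-a)y^2-\tfrac12(y-x_i)^2+o(d_i^2)\le-\frac{a-1}{2a}\,x_i^2+o(d_i^2).$$

By (A4) and (A6), the right side is less than $E(z_i)$ for large $i$.

Let $m(t)=\max_{t'\ge t}E(p(t'))$, which is continuous and nonincreasing. First lower $z_i$ in height until $E=m(0)$. Then follow the curve obtained by raising each $p(t)$ in height until $E=m(t)$. The resulting path is continuous, has diameter $O(d_i)$ and ends at $z_{i+1}$. The function $E$ is nonincreasing along it. □

**Corollary A1:** Write the problem $\min_y\max_\omega\chi(y,\omega)$ in the form (1), with $z=(y,s)$, $f=s$ and $\phi=\chi-s$. Let a run converge to a point at which Assumptions 2.1, 2.2 and 3.1 hold. Suppose that $y_i$ and $y_{i+1}$ are joined by paths, with diameters tending to zero, on which $\max_{w\in W_{i+1}}\chi(\cdot,w)$ never exceeds its value at $y_i$. Then the limit is a local minimizer.

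**Proof:** Here $\lambda=1$. Raise $s$ to the new maximum, and then follow the given path with $s$ equal to the maximum. This shows that the run is a descent run for every $\sigma>0$. Theorem A1 gives $a\le1$, and $a\ne1$. □

## Appendix B

Our first example shows the thresholds in closed form. For $a>1$, consider

$$\min\{s\mid y\omega-\tfrac12\omega^2-\tfrac12ay^2\le s\ \text{ for all }\omega\in[-3,3],\ \ |y|\le3\}.\tag{B1}$$

The functional constraint reads $s\ge\frac12(1-a)y^2$. The origin is thus the worst point on the lower boundary of the feasible set. There $H=-a$ and $S=1$ on $T$, so the number (9) is $a$.

The local minimizers of $P_W$ with $|y|<3$ occur at those midpoints $c$ of adjacent indices $u<v$ for which $u<ac<v$. Starting from $W_0=\{-1,2\}$, the sequence $y_i=\frac12(-\frac12)^i$ therefore gives a run for every $a<4$. Table 1 shows the case $a=3$, in which the two multipliers are $5/6$ and $1/6$ at every iteration.

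| $i$ | active indices | $y_i$ | $s_i$ | violation |
|---|---|---|---|---|
| 0 | $-1,\ 2$ | $1/2$ | $-11/8$ | $9/8$ |
| 1 | $-1,\ 1/2$ | $-1/4$ | $-11/32$ | $9/32$ |
| 2 | $-1/4,\ 1/2$ | $1/8$ | $-11/128$ | $9/128$ |
| 3 | $-1/4,\ 1/8$ | $-1/16$ | $-11/512$ | $9/512$ |

Table 1

Each increase in cost is $11/12$ of the preceding violation. Every iterate therefore passes the dropping test (18) of [Ref. 1] when $\tau\le11/12$, and in particular for the value $\tau=10^{-3}$ used there.

The second example shows that both numbers in Theorem 2.1(i) are best possible. For $y,s\in\mathbb R^r$, consider

$$\min\Big\{\sum_\ell s_\ell-\tfrac12\langle y,Ay\rangle\ \Big|\ y_\ell\omega-\tfrac12\omega^2\le s_\ell\ \text{ for all }\omega\in[-3,3],\ \ell=1,\dots,r\Big\}.\tag{B2}$$

Let the symmetric matrix $A$ have the eigenvalue $a\in(1,4)$ on $\mathbf 1=(1,\dots,1)$, and the eigenvalue $b>1$ on the orthogonal complement. At the origin, $H+\kappa S=\kappa I-A$ on $T$.

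Start with $W_0^\ell=\{-1,2\}$ for every $\ell$, and take $y_i=\frac12(-\frac12)^i\mathbf 1$. Each component of $Ay_i$ lies strictly between the two active indices. Thus $2r$ independent constraints in $2r$ variables are active with positive multipliers, and each iterate is a strict local minimizer. This run converges to the origin.

Taking $b=a$ close to 4 shows that the constant 4 cannot be lowered for any $r$. Taking $b$ large shows that $r-1$ negative eigenvalues can remain, however large a constant is used in place of 4.

## Conclusion

When the subproblems are solved exactly to local minimizers, the limit of an outer approximations algorithm retains a definite part of the second order necessary condition. At a nondegenerate limit with one contact on an interval, the shift term must be multiplied by 4. One random index reduces this factor to 2. Local descent from the previous iterate reduces it to $\kappa(\sigma)$, which is an improvement only if the penalty parameter is less than $5/4$ of the multiplier.

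The converse statements describe what an admissible subroutine can do from a suitable initial set. They do not predict the behavior of a particular code. We have not decided the boundary cases $a=2$, $a=4$ and $a=\kappa(\sigma)$, nor treated inexact subproblem solutions or runs with several accumulation points. For two or more contacts, (B2) shows that the unmodified algorithm satisfies no bound of the form $H+\kappa S\succeq0$. Whether randomization can restore such a bound remains open.
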